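# Cooperative Multi-Agent Constrained POMDPs: The Exact Amount of Common Randomness Needed for Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lagrangian duality for decentralized constrained POMDPs with $K$ constraints, discounted costs, countable observations and finite actions. Strong duality can fail when the agents randomize independently, and a common lottery over $K+1$ pure policy-profiles restores it. We determine the worst-case size of this lottery as a function of $\beta\in[0,1)$, the least expected discount factor at a commonly observed restart of the system. The answer is $\lceil (K+1)(1-\beta)\rceil$. In particular, if $\beta\ge K/(K+1)$, strong duality holds with no randomization at all. A smaller lottery, with $M$ outcomes, loses at most the factor $(K+1)(1-\beta)/M$ in every cost. We also find the exact threshold and factor for lotteries with equally likely outcomes. All bounds are tight, already for two agents who observe the state and all past actions.

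## I. Introduction

A single-agent constrained Markov decision process has a convex set of achievable costs. Its constraints can therefore be replaced by prices without changing the optimal value [1]. This property, strong duality, underlies primal-dual planning and learning.

In a cooperative multi-agent constrained partially observable Markov decision process (MA-C-POMDP), several agents with different information share one objective and $K$ constraints. Averaging two joint plans now requires the agents to agree on which plan to follow. Khan and Subramanian [2, Theorem 1] state that strong duality nevertheless holds for independently randomizing agents. That statement is false in general. Its proof applies a minimax theorem to a set of product measures, which is not convex. This paper determines how much common randomness makes the conclusion true, and when none is needed.

### A. Related Work

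Duality gaps under independent randomization were exhibited by Alatur et al. [3] and by Chen, Zhou and Huang [4]. Khan and Subramanian record the failure in their later paper [5]. They show that *joint* mixtures of policy-profiles have a compact convex set of occupation measures, and that pure profiles suffice as components. They also list the minimum number of randomizations as a topic for further work. We regard strong duality for joint mixtures as known, together with the resulting bound of $K+1$ components. Such Carathéodory-type bounds are standard for one agent [6], [7]. Atomless models admit deterministic optimal policies [8], but countable observations do not supply atomlessness.

Replacing a lottery by time-sharing is an idea of Sorin [9] and of Fudenberg and Maskin [10]. In a repeated game with $m$ action profiles and discount factor at least $1-1/m$, deterministic play attains every feasible payoff. This is the prototype of our one-component result.

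Our equal-weight result is related to work on Minkowski sums of self-similar sets by Nikodem and Páles [11] and by Feng and Wu [12, Theorem 7.1]. Its proof refines the greedy step used in [10] and [12].

Freely chosen weights require a different argument, because the weights and the time-sharing schedules must be chosen together. We count active constraints at a vertex of a linear program, in the spirit of Beck and Fiala [13].

### B. Contributions

- Theorem 1 shows that a lottery over $\lceil (K+1)(1-\beta)\rceil$ pure profiles gives strong duality and, under Slater's condition, a saddle point. It also bounds the loss of every smaller lottery. The theorem covers every model in [2], and the known bound $K+1$ is its case $\beta=0$.
- Corollary 1.1 shows that in finite, irreducible, fully observed models, sufficiently patient agents attain the centralized constrained optimum exactly with a pure profile.
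- Theorem 6 shows that the constants are optimal for every $K$, $M$, $\beta$ and discount factor. In particular, the strong duality claimed in [2] holds for all models with restart coefficient $\beta$ if and only if $\beta\ge K/(K+1)$.

### C. Organization

Section II gives the model and Section III the duality theorem. Section IV proves the packing theorem on which it rests. Section V proves tightness, and Section VI concludes. Supporting facts are in the appendices.

### D. Notation

We write $[M]=\{1,\dots,M\}$. Vector inequalities are coordinate-wise, and $\mathbf 1$ is the all-ones vector. Coordinates of $\mathbb R^{K+1}$ are indexed $0,\dots,K$. We use $0\cdot\infty=0$, $\alpha^\infty=0$ and $\inf\emptyset=\infty$.

## II. Model

We use the model of [2], with $N$ agents, $K\ge1$ constraints and discount factor $\alpha\in(0,1)$.

1) **States, Observations and Actions.** The state $S_t$ lies in a measurable space $\mathcal S$. The joint observation $O_t=O_t^{(0:N)}$ lies in a countable set. Its component $O_t^{(0)}$ is common, and $O_t^{(n)}$ is private to agent $n$. The joint action $A_t=A_t^{(1:N)}$ lies in a finite product set $\mathcal A$.

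2) **Transition Law.** The pair $(S_1,O_1)$ has law $P_1$. Given the past, $(S_{t+1},O_{t+1})$ has law $P(\cdot\mid S_t,A_t)$ for a fixed kernel $P$.

3) **Policy-Profiles.** Agent $n$ knows $H_t^{(0)}=O^{(0)}_{1:t}$ and $H_t^{(n)}=(O^{(n)}_{1:t},A^{(n)}_{1:t-1})$. The joint history is $H_t=H_t^{(0:N)}$. Under a behavioral profile $u\in\mathcal U$, the agents independently draw $A_t^{(n)}\sim u_t^{(n)}(\cdot\mid H_t^{(0)},H_t^{(n)})$. A profile is *pure* if all these distributions are point masses. As a countable product of simplices, $\mathcal U$ is compact and metrizable, and the pure profiles form a closed subset.

4) **Common Randomness.** A *joint mixture* is a Borel probability measure $\pi$ on $\mathcal U$. One profile is drawn from it before time 1 and followed by the team. Let $\mathcal U_M$ be the set of mixtures $\sum_{j=1}^M\mu_j\delta_{u_j}$, with repetitions allowed. Let $\mathcal U_M^{\rm eq}$ be the subset with all $\mu_j=1/M$. For $M=1$ both reduce to $\mathcal U$, the class used in [2].

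5) **Costs.** The immediate costs $c:\mathcal S\times\mathcal A\to\mathbb R$ and $d:\mathcal S\times\mathcal A\to\mathbb R^K$ are measurable.

**Assumption 1 (Non-negative Costs).** $c\ge0$ and $d\ge0$.

Costs bounded from below reduce to this case by adding constants, which does not affect strong duality. Define
$$J(u)=(C(u),D(u))=\mathbb E^u\Big[\sum_{t\ge1}\alpha^{t-1}(c,d)(S_t,A_t)\Big],\qquad J(\pi)=\int J\,d\pi .$$
Let $\nu$ be the law of $O_1^{(0)}$ and $\mathcal X$ its support. A subscript $x\in\mathcal X$ denotes conditioning on $O_1^{(0)}=x$, so $J=\sum_x\nu(x)J_x$.

6) **Restarts.** Let $Q_x$ be the law of $(S_1,O_1^{(1:N)})$ given $O_1^{(0)}=x$.

**Definition 1 (Restart Time).** A *restart time* is a stopping time $\tau\in\{2,3,\dots,\infty\}$ of the common observations with the following property. Under every pure profile, on $\{O_1^{(0)}=x,\ \tau=t\}$ with $t<\infty$, the conditional law of $(S_t,O_t^{(1:N)})$ given $(H_{t-1},A_{t-1},O_t^{(0)})$ is $Q_x$. Its *coefficient* is
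$$\beta=\inf_{x\in\mathcal X}\ \inf_{\gamma\text{ pure}}\ \mathbb E_x^\gamma[\alpha^{\tau-1}]\in[0,\alpha].$$

*Remark 1.* Every model has the restart time $\tau\equiv\infty$, with $\beta=0$. An episodic task of length $T$, repeated afresh with a fixed first common observation, has one with $\beta=\alpha^T$. A restart can also be an announced return to a fixed initial configuration, such as an empty queueing network. The actions may influence $\tau$, and information may be arbitrarily asymmetric between restarts.

7) **Optimization Problem.** For a class $\Pi$ of joint mixtures and a threshold $\breve D\in\mathbb R^K$, the optimal value is
$$\underline C_\Pi(\breve D)=\inf\{C(\pi):\pi\in\Pi,\ D(\pi)\le\breve D\}.$$

**Assumption 2 (Slater's Condition).** Some $\bar u\in\mathcal U$ and $\zeta>0$ satisfy $C(\bar u)<\infty$ and $D(\bar u)\le\breve D-\zeta\mathbf 1$.

## III. Characterization of Strong Duality under Limited Common Randomness

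For $\lambda\in\mathbb R_+^K$, let
$$L(\pi,\lambda)=C(\pi)+\langle\lambda,D(\pi)-\breve D\rangle$$
if $J(\pi)$ is finite, and let $L(\pi,\lambda)=\infty$ otherwise. Then $\underline C_\Pi(\breve D)=\inf_{\pi\in\Pi}\sup_{\lambda\ge0}L(\pi,\lambda)$. The dual function and dual value are
$$g(\lambda)=\inf_{u\in\mathcal U}L(u,\lambda),\qquad G(\breve D)=\sup_{\lambda\ge0}g(\lambda).$$

**Theorem 1 (Strong Duality with Few Pure Profiles).** *Let Assumption 1 hold, let $\beta$ be the coefficient of a restart time, and let $M\ge1$. Let $(\Pi,\kappa)$ be either of the pairs*
$$\Pi=\mathcal U_M,\qquad \kappa=\max\Big\{1,\frac{(K+1)(1-\beta)}M\Big\},\tag{1}$$
$$\Pi=\mathcal U_M^{\rm eq},\qquad \kappa=\max\Big\{1,\frac{(K+M)(1-\beta)}M\Big\}.\tag{2}$$

*(a) For every joint mixture $\pi$ with finite $J(\pi)$, some $\pi'\in\Pi$ with pure components satisfies $J(\pi')\le\kappa J(\pi)$.*

*(b) For every $\breve D$, we have $G(\breve D)\le\underline C_\Pi(\breve D)$ and $\underline C_\Pi(\kappa\breve D)\le\kappa\,G(\breve D)$.*

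*(c) If $\kappa=1$, strong duality holds:*
$$\inf_{\pi\in\Pi}\sup_{\lambda\ge0}L(\pi,\lambda)=\sup_{\lambda\ge0}\inf_{\pi\in\Pi}L(\pi,\lambda)=G(\breve D).$$
*If this value is finite, it is attained by a feasible $\pi^\star\in\Pi$ with pure components.*

*(d) If $\kappa=1$ and Assumption 2 holds, there is $\lambda^\star\ge0$ such that, for all $\lambda\ge0$ and all joint mixtures $\pi$,*
$$L(\pi^\star,\lambda)\le L(\pi^\star,\lambda^\star)=G(\breve D)\le L(\pi,\lambda^\star).$$
*Moreover, $\langle\lambda^\star,D(\pi^\star)-\breve D\rangle=0$.*

The condition $\kappa=1$ reads as follows.

| Common randomness | Condition |
|---|---|
| none | $\beta\ge K/(K+1)$ |
| $M$ outcomes, free weights | $M\ge(K+1)(1-\beta)$ |
| $M$ equally likely outcomes | $M\beta\ge K(1-\beta)$ |

The proof uses two constructions. The first is the cost set
$$\mathcal Z=\operatorname{conv}\{J(\gamma):\gamma\text{ pure},\ J(\gamma)\text{ finite}\}+\mathbb R_+^{K+1},$$
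with $\mathcal Z_x$ defined in the same way from $J_x$. By Lemma 7 in Appendix A, each of these sets is closed and contains the corresponding cost vector of any joint mixture, whenever that vector is finite.

For the second, take a finite alphabet in which each letter $i$ carries a number $\theta_i\in(0,1]$. The *share* of $i$ in a finite or infinite word $\sigma=\sigma_1\sigma_2\cdots$ is
$$\phi_i(\sigma)=\sum_{k:\,\sigma_k=i}\theta_i\prod_{l<k}(1-\theta_{\sigma_l}).\tag{3}$$

*Proof of Theorem 1.* (a) Lemma 2 below gives disjoint finite alphabets $I_x$, probability vectors $(w_i)_{i\in I_x}$, and extreme points $(e_i)_{i\in I_x}$ of $\mathcal Z_x$ such that
$$\sum_x\nu(x)\sum_{i\in I_x}w_ie_i\le J(\pi),\qquad \sum_x(|I_x|-1)\le K.\tag{4}$$
Lemma 3 assigns each letter a number $\theta_i\in(0,1-\beta]$.

Apply Theorem 4, with $\theta=1-\beta$, to the at most $K$ alphabets having two or more letters. For the other alphabets use the constant word, whose only letter has share 1. We obtain weights $\mu_1,\dots,\mu_M$, equal in case (2), and infinite words $\sigma_{jx}$ with
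$$\sum_j\mu_j\phi_i(\sigma_{jx})\le\kappa w_i\qquad(x\in\mathcal X,\ i\in I_x).$$

Let $u_j$ be the pure profile that, on seeing $O_1^{(0)}=x$, follows the profile given by Lemma 3 for $\sigma_{jx}$. Since every $e_i\ge0$,
$$\sum_j\mu_jJ(u_j)=\sum_x\nu(x)\sum_{i\in I_x}\Big(\sum_j\mu_j\phi_i(\sigma_{jx})\Big)e_i\le\kappa J(\pi).$$

(b) By Lemma 7, the infimum of $L(\cdot,\lambda)$ is the same over every class of joint mixtures containing the pure profiles, namely
$$g(\lambda)=\inf_{z\in\mathcal Z}\{z_0+\langle\lambda,z_{1:K}-\breve D\rangle\}.\tag{5}$$
The first inequality is therefore weak duality. For the second, we may assume $G=G(\breve D)<\infty$. Then $\mathcal Z\neq\emptyset$ and $G\ge g(0)\ge0$.

Suppose that $(G,\breve D)\notin\mathcal Z$. Separation gives a vector $y$ with
$$\inf_{z\in\mathcal Z}\langle y,z\rangle>y_0G+\langle y_{1:K},\breve D\rangle.$$
Since $\mathcal Z$ is upward closed, $y\ge0$. Since $z_0\ge0$ on $\mathcal Z$, the strict inequality survives a small increase of $y_0$. So we may take $y_0>0$, and then $g(y_{1:K}/y_0)>G$, a contradiction.

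Hence some joint mixture has $J(\pi)\le(G,\breve D)$. By (a), some $\pi'\in\Pi$ with pure components has $J(\pi')\le\kappa(G,\breve D)$.

(c) Use (b) and (5) with $\kappa=1$, and take $\pi^\star=\pi'$.

(d) The function $g$ is upper semi-continuous, $g(0)\ge0$, and $g(\lambda)\le C(\bar u)-\zeta\|\lambda\|_1$. It thus attains a finite maximum at some $\lambda^\star$. Feasibility of $\pi^\star$ and (5) give
$$L(\pi^\star,\lambda)\le C(\pi^\star)=g(\lambda^\star)\le L(\pi,\lambda^\star).$$
Taking $(\pi,\lambda)=(\pi^\star,\lambda^\star)$ yields the remaining equalities. ∎

**Lemma 2 (Reduction to Few Extreme Points).** *If $J(\pi)$ is finite, there are alphabets, weights and extreme points satisfying (4).*

*Proof.* This is a Shapley–Folkman argument; compare [14]. Each $J_x(\pi)$ is finite and so lies in $\mathcal Z_x$. By Lemma 7, it is at least some convex combination of finitely many extreme points $(e_i)_{i\in I_x}$.

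Let $w$ range over the product of the probability simplices on the sets $I_x$, and put
$$\Phi(w)=\sum_x\nu(x)\sum_{i\in I_x}w_ie_i.$$
Each coordinate of $\Phi$ is affine and, as a sum of non-negative continuous functions, lower semi-continuous. The minimizers of $\Phi_0$ subject to $\Phi_{1:K}\le D(\pi)$ therefore form a non-empty compact convex set, and the minimum is at most $C(\pi)$. Take an extreme point $w$ of this set and delete the letters of weight zero.

Suppose $\sum_x(|I_x|-1)>K$. By a dimension count, some finitely supported $\delta\ne0$ sums to zero on each $I_x$ and has $\Phi_{1:K}(\delta)=0$. For small $\varepsilon>0$, both $w\pm\varepsilon\delta$ are feasible. Minimality forces $\Phi_0(\delta)=0$, so both are minimizers. This contradicts extremality. ∎

**Lemma 3 (Time-Sharing at Restarts).** *Let $(e_i)_{i\in I}$ be finitely many extreme points of $\mathcal Z_x$. There are numbers $\theta_i\in[1-\alpha,1-\beta]$ such that, for each infinite word $\sigma$ over $I$, some pure profile $\gamma$ has $J_x(\gamma)=\sum_i\phi_i(\sigma)e_i$.*

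*Proof.* For a pure profile $\gamma$, let
$$r(\gamma)=\mathbb E_x^\gamma\Big[\sum_{t<\tau}\alpha^{t-1}(c,d)(S_t,A_t)\Big],\qquad b(\gamma)=\mathbb E_x^\gamma[\alpha^{\tau-1}]\in[\beta,\alpha].$$
On $\{\tau<\infty\}$, write $\xi=(H_{\tau-1},A_{\tau-1},O_\tau^{(0)})$.

Define the concatenation $\gamma_1\gamma_2\cdots$ of pure profiles as follows. The agents follow $\gamma_1$ before time $\tau$. At time $\tau$, each agent discards its past, keeps its current private observation, and reads the current common observation as $x$. It resets its clock to 1 and follows $\gamma_2\gamma_3\cdots$. Every cycle lasts at least one step, and all agents know when it ends, so this defines a pure profile.

By Definition 1 and the Markov property, the relabelled process, given $\xi$, has the law of the original process started from $x$ under $\gamma_2\gamma_3\cdots$. Induction on the cycle number and monotone convergence give
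$$J_x(\gamma_1\gamma_2\cdots)=\sum_{k\ge1}r(\gamma_k)\prod_{l<k}b(\gamma_l).\tag{6}$$

Now let $e$ be an extreme point of $\mathcal Z_x$. By Lemma 7, $e=J_x(\gamma)$ for a pure $\gamma$. Write $r=r(\gamma)$ and $b=b(\gamma)$. For each fixed value of $\xi$, inserting each agent's part of $\xi$ into its policy defines a pure continuation profile $\gamma^\xi$. Definition 1 gives
$$e=r+\mathbb E_x^\gamma\big[\alpha^{\tau-1}J_x(\gamma^\xi);\ \tau<\infty\big].$$
Both terms are non-negative, hence finite. The second equals $b\bar z$ for some $\bar z\in\mathcal Z_x$, because $\mathcal Z_x$ is closed and convex. By (6), $r/(1-b)=J_x(\gamma\gamma\cdots)$ also lies in $\mathcal Z_x$. Thus
$$e=(1-b)\frac r{1-b}+b\bar z,$$
and extremality forces $r=(1-b)e$.

Choose such a profile $\gamma_i$ for each $e_i$, and set $\theta_i=1-b(\gamma_i)$. Equation (6), applied to $\gamma_{\sigma_1}\gamma_{\sigma_2}\cdots$, is the claim. ∎

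*Remark 2.* The bound $b(\gamma)\ge\beta$ was used only when $J_x(\gamma)$ is an extreme point of $\mathcal Z_x$. The infimum defining $\beta$ may therefore be restricted to these profiles, all of which are Pareto-efficient given $x$.

**Corollary 1.1 (Fully Observed Models).** *Let Assumption 1 hold. Let $\mathcal S$ be countable, with $O_t^{(0)}=S_t$ and no private observations. Suppose that, from each initial state, the expected return time to that state is at most $T$ under every pure profile. If*
$$\alpha^T\ge K/(K+1),$$
*then strong duality holds on $\mathcal U$. The value equals that of the centralized problem, in which one controller chooses and randomizes the joint action. When finite, it is attained by a pure profile.*

*Such a $T$ exists if $\mathcal S$ is finite and every stationary pure profile induces an irreducible chain.*

*Proof.* The first return to $S_1$ is a restart time, and Jensen's inequality gives $\beta\ge\alpha^T$. Apply Theorem 1 with $M=1$ to the given model and to the centralized one. In both, a pure profile amounts to a map from state sequences to joint actions. They therefore have the same set $\mathcal Z$ and the same dual value.

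For the last assertion, fix a state $x$. Starting from $B=\{x\}$, repeatedly add every state from which all joint actions enter $B$ with positive probability. This exhausts $\mathcal S$, since otherwise some stationary pure profile never leaves the complement of the final set $B$. Hence, after any history, $x$ is visited within $|\mathcal S|$ steps with probability bounded away from zero. This bounds the expected return time uniformly. ∎

The profiles constructed here depend on the history and may use unbounded memory. The corollary thus does not conflict with duality gaps for stationary product policies.

## IV. Time-Sharing with Few Schedules

The notation in this section is independent of the control model, apart from the shares (3).

**Theorem 4 (Packing).** *Let $(I_x)$ be finitely many disjoint, non-empty, finite alphabets with $\sum_x(|I_x|-1)\le K$. Let $(w_i)_{i\in I_x}$ be a probability vector for each $x$, and let $0<\theta_i\le\theta\le1$ for every letter. For each $M\ge1$, there are a probability vector $(\mu_j)_{j\in[M]}$ and infinite words $\sigma_{jx}$ over $I_x$ such that*
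$$\sum_{j=1}^M\mu_j\phi_i(\sigma_{jx})\le\kappa w_i\qquad\text{for all }x\text{ and }i\in I_x,\tag{7}$$
*where $\kappa=\max\{1,(K+1)\theta/M\}$. With $\kappa=\max\{1,(K+M)\theta/M\}$ instead, one can take all $\mu_j=1/M$.*

For $W\ge1$, a *$W$-packing* consists of a probability vector $\mu$ and finite words $\sigma_{jx}$ for which all *slacks*
$$s_i=Ww_i-\sum_j\mu_j\phi_i(\sigma_{jx}),\qquad i\in I_x,$$
are non-negative. The *mass* of $\sigma_{jx}=i_1\cdots i_k$ is
$$m_{jx}=\mu_j\prod_{l\le k}(1-\theta_{i_l}).$$
Summing (3) over $i$ telescopes, so
$$\sum_{i\in I_x}s_i=W-1+\sum_jm_{jx}.\tag{8}$$
Deleting the last letter of a word preserves a packing. Appending $i$ to $\sigma_{jx}$ preserves it if $s_i\ge\theta_im_{jx}$, and multiplies $m_{jx}$ by $1-\theta_i$.

*Proof of Theorem 4.* It suffices to find, for each $k$, a $W_k$-packing with all masses at most $1/k$, where $W_k\to\kappa$. To see this, extend its words arbitrarily to infinite words. The left side of (7) is then at most $W_kw_i+M/k$. The space of weights and infinite words is compact. Each $\phi_i$ is continuous on it, because letters after position $l$ contribute at most $(1-\min_i\theta_i)^l$. A subsequential limit therefore satisfies (7).

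*Free weights.* Fix $W>\kappa$, and choose $\eta\in(0,1)$ with
$$\eta W\ge\kappa,\qquad \eta\ge\max_i(1-\theta_i).\tag{9}$$
Equal weights and empty words form a $W$-packing with all masses $1/M$. Suppose some $W$-packing has all masses at most $y\le1/M$. Apply Lemma 5 below to each pair $(j,x)$ in turn, lowering its ceiling from $y$ to $\eta y$. This yields a $W$-packing with all masses at most $\eta y$. Iterating makes the masses arbitrarily small.

*Equal weights.* Take $W=\kappa$ and treat each $x$ separately, starting from empty words. We maintain the invariant that every mass is at least $(1-\theta)y$, where $y\le1/M$ is the largest mass. By (8),
$$\sum_{i\in I_x}s_i\ge(\kappa-1)My+y+(M-1)(1-\theta)y=\big(\kappa M-(M-1)\theta\big)y\ge(K+1)\theta y.$$
Since $|I_x|\le K+1$, some letter has slack at least $\theta y$. Append it to a word of mass $y$. This preserves the invariant and removes at least the fraction $\min_i\theta_i/M$ of the total mass. Hence the masses tend to zero. ∎

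**Lemma 5 (Lowering One Ceiling).** *Let $\kappa=\max\{1,(K+1)\theta/M\}$ and $W>\kappa$, and let $\eta\in(0,1)$ satisfy (9). Fix $0<y\le1/M$ and ceilings $y_{jx}\in\{\eta y,y\}$. Call a $W$-packing admissible if $m_{jx}\le y_{jx}$ for all $(j,x)$. If an admissible packing exists, then for each pair $(j_0,x_0)$ there is one with $m_{j_0x_0}\le\eta y$.*

*Proof.* Take $j_0=1$, and suppose that every admissible packing has $m_{1x_0}>\eta y$.

**Step 1: An extremal packing.** Choose $\ell$ with $\eta^\ell<\eta y$. A word of length $\ell$ has mass below $\eta y$, so cutting every word to at most $\ell$ letters preserves admissibility. Call an admissible packing *short* if all its words have length at most $\ell$.

There are finitely many systems of such words. For each system, the admissible weight vectors form a polytope, possibly empty. Hence $\mu_1$ attains a minimum $\mu_1^*$ over short packings. Among the word systems attaining it, fix one that maximizes the *score*
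$$\sum_j\Big(\sum_{x\ne x_0}|\sigma_{jx}|-|\sigma_{jx_0}|\Big),$$
where $|\sigma|$ denotes length.

For these words, drop the ceiling on $m_{1x_0}$, and let $\mu$ be a vertex of the enlarged polytope that minimizes $\mu_1$. Then $\mu_1\le\mu_1^*$, so the dropped ceiling still holds. This packing is therefore short, and $\mu_1=\mu_1^*$.

**Step 2: Lower bounds.** We claim that
$$\mu_j\ge\eta y\quad\text{and}\quad m_{jx_0}\ge(1-\theta)\eta y\qquad\text{for all }j.\tag{10}$$
We have $\mu_1\ge m_{1x_0}>\eta y$. Suppose $\mu_j<\eta y$ for some other $j$. Replace all words with index $j$ by empty words, and move a little weight from index 1 to index $j$. No slack decreases and no ceiling is exceeded. This contradicts the minimality of $\mu_1$.

If $\sigma_{jx_0}$ is empty, the second bound follows from the first. Otherwise, deleting its last letter must leave a word of mass greater than $\eta y$. If it did not, the deletion would give a short packing with the same weights and a larger score. Restoring the letter multiplies this mass by at least $1-\theta$, which proves (10).

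**Step 3: The other alphabets.** Let $p_x$ be the number of letters in $I_x$ with positive slack. By (8), $p_x\ge1$. Let $t_x$ be the number of indices $j$ with $m_{jx}=y_{jx}$, not counting the pair $(1,x_0)$. We claim that
$$t_x\le p_x-1\qquad(x\ne x_0).\tag{11}$$
Suppose instead that $t_x\ge p_x$. Since $t_x\eta y\le1$ and $\eta W\ge1$,
$$\sum_{i\in I_x}s_i\ge W-1+t_x\eta y\ge Wt_x\eta y\ge p_xy.$$
So some letter of $I_x$ has slack at least $y$. Append it to a word $\sigma_{jx}$ whose mass equals its ceiling. That word has fewer than $\ell$ letters, because its mass is at least $\eta y$. The result is a short packing with the same weights and a larger score, a contradiction.

**Step 4: Counting active constraints.** The vertex $\mu$ lies in the hyperplane $\sum_j\mu_j=1$, so at least $M-1$ inequality constraints are active there. By (10), none of them is a constraint $\mu_j\ge0$. Using (11),
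$$M-1\le\sum_x\big(|I_x|-p_x+t_x\big)\le K+1-p_{x_0}+t_{x_0}.$$
With $r=M-1-t_{x_0}\ge0$, this says
$$p_{x_0}\le K+1-r.\tag{12}$$

Among the masses $m_{jx_0}$, the one with $j=1$ and the $t_{x_0}$ at their ceilings are at least $\eta y$. By (10), the other $r$ are at least $(1-\theta)\eta y$. Now (8), $M\eta y\le1$, (9) and (12) give
$$\sum_{i\in I_{x_0}}s_i\ \ge\ W-1+(M-r\theta)\eta y\ \ge\ (WM-r\theta)\eta y\ \ge\ (K+1-r)\theta y\ \ge\ p_{x_0}\theta y.$$
Some letter $i\in I_{x_0}$ therefore has $s_i\ge\theta y\ge\theta_im_{1x_0}$. Appending it to $\sigma_{1x_0}$ gives an admissible packing in which that word has mass at most $(1-\theta_i)y\le\eta y$. This contradicts our supposition. ∎

## V. Tightness of the Bounds

The lower bound allows the components of a mixture to be arbitrary behavioral profiles. Private randomization therefore cannot improve the constants in Theorem 1.

**Theorem 6 (Tightness).** *Fix $K,M\ge1$, $\alpha\in(0,1)$ and $\beta\in[0,\alpha]$. Let $(\Pi,\kappa)$ be given by (1) or (2), and suppose $1\le\kappa'<\kappa$. There is a finite two-agent model that satisfies Assumptions 1 and 2, has a restart time with coefficient $\beta$, and has*
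$$\underline C_\Pi(\kappa'\breve D)>\kappa'G(\breve D).$$
*Both agents observe the state and all past actions. In particular, taking $\kappa'=1$, strong duality can fail whenever $\kappa>1$.*

*Proof.* Each agent has actions $0,\dots,K$. The states are $*,0,\dots,K$, and $S_1=*$. With probability $q$, independently of everything else, the next state is $*$. Otherwise it is $A_t^{(1)}$ if $S_t=*$, and $S_t$ if $S_t\ne*$.

The first return $\tau$ to $*$ is a restart time with coefficient $\alpha q/(1-\alpha+\alpha q)$. Choose $q\in[0,1]$ to make this equal to $\beta$, and write $\theta=1-\beta$.

Call time $t$ an *$i$-step* if both agents play $i$ and $S_t\in\{*,i\}$. Call it a *fault* if it is not an $i$-step for any $i$. Let $F_i$ and $F_\perp$ be $(1-\alpha)$ times the expected discounted numbers of $i$-steps and faults. These quantities sum to 1. For a constant $B>1$, choose immediate costs so that
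$$C=F_0+BF_\perp,\qquad D_k=F_k\quad(k\in[K]).$$
Let $\breve D=w_{1:K}$, where $w$ is the following probability vector:

- In case (1), $w_i=1/(K+1)$ for all $i$.
- In case (2), $w_0=M/(K+M)$ and $w_k=1/(K+M)$ for $k\in[K]$.

Always playing 0 satisfies Assumption 2. Mixing the $K+1$ profiles "both always play $i$" with weights $w$ gives $J=w$, so $G(\breve D)\le w_0$. Also $L(u,\mathbf 1)=w_0+(B-1)F_\perp(u)$. Hence $G(\breve D)=w_0$.

Let $u$ be any behavioral profile, and let $i=i(u)$ be a most likely first action of agent 1. The first actions are independent, so
$$\mathbb P^u(A_1^{(1)}=i)\ge\mathbb P^u(A_1^{(1)}=A_1^{(2)})\ge1-\frac{F_\perp(u)}{1-\alpha}.$$
On $\{A_1^{(1)}=i\}$, every time before $\tau$ is an $i$-step or a fault. The time $\tau$ is independent of $A_1$, and $(1-\alpha)\mathbb E\sum_{t<\tau}\alpha^{t-1}=\theta$. Thus $F_i(u)+F_\perp(u)\ge\theta\,\mathbb P^u(A_1^{(1)}=i)$, which gives
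$$F_{i(u)}(u)\ge\theta-\frac{2F_\perp(u)}{1-\alpha}.\tag{13}$$

For $\pi=\sum_j\mu_j\delta_{u_j}\in\Pi$, put $v_i=\sum_{j:\,i(u_j)=i}\mu_j$. In case (1), some $v_i\ge1/M$. In case (2), either $v_0=1$ or $v_k\ge1/M$ for some $k\in[K]$. In each case, some $i$ satisfies $\theta v_i\ge\kappa w_i$. By (13), for this $i$,
$$F_i(\pi)\ge\kappa w_i-\frac{2F_\perp(\pi)}{1-\alpha}.$$

Fix $\kappa''\in(\kappa',\kappa)$. If $J(\pi)\le\kappa''w$, then $F_i(\pi)\le\kappa''w_i$ and $F_\perp(\pi)\le\kappa/B$. Since $w_i\ge1/(K+M)$, this implies
$$\frac{\kappa-\kappa''}{K+M}\le\frac{2\kappa}{B(1-\alpha)}.$$
Choose $B$ so large that this fails. Then every $\pi\in\Pi$ with $D(\pi)\le\kappa'\breve D$ has $C(\pi)>\kappa''w_0$. Hence $\underline C_\Pi(\kappa'\breve D)\ge\kappa''w_0>\kappa'G(\breve D)$. ∎

*Remark 3.* The case $K=M=q=1$ and $\alpha<1/2$ is a counterexample to [2, Theorem 1(c)] with one reachable state and two actions per agent.

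*Remark 4 (Hidden Restarts Do Not Suffice).* Remove all observations from this model, and take any $q<1$ and any $\alpha$. A feasible mixture of cost $w_0$ must have $F_\perp=0$ and $F_i=w_i$ for all $i$. In each component of positive weight, the two independent first actions then agree almost surely, so they are deterministic.

The actions are now independent of the returns to $*$, and $\tau>t$ has positive probability for every $t$. To avoid faults, each component must therefore repeat its first action forever. All $K+1$ components are needed, even when $q$ and $\alpha$ are arbitrarily close to 1.

## VI. Conclusion

For MA-C-POMDPs with $K$ constraints and restart coefficient $\beta$, the worst-case number of profiles that must be mixed for strong duality is exactly $\lceil(K+1)(1-\beta)\rceil$. The loss from a smaller lottery, and the effect of requiring equal weights, are also determined exactly. An individual model may need less randomness than the worst case. We have not addressed the memory or computation needed to implement the optimal schedules.

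## Appendix A: Intermediary Results for Theorem 1

The semi-continuity and mixing arguments below are known [2], [5], [15], and are included for completeness.

**Lemma 7 (Structure of the Cost Sets).** *The set $\mathcal Z$ is closed and contains every finite $J(\pi)$. Each of its extreme points equals $J(\gamma)$ for a pure $\gamma$. Each of its points is at least some finite convex combination of extreme points. The same holds for $\mathcal Z_x$ and $J_x$.*

*Proof.* Since $J_x$ is the cost for a different initial law, it suffices to treat $J$. Put
$$u(h_t,a_t)=\prod_{l\le t}\prod_{n}u_l^{(n)}(a_l^{(n)}\mid h_l^{(0)},h_l^{(n)}).$$
Define measures on $\mathcal S$ recursively by
$$\Lambda_{o_1}=P_1(\cdot\times\{o_1\}),\qquad \Lambda_{(h_t,a_t,o)}=\int P(\cdot\times\{o\}\mid s,a_t)\,\Lambda_{h_t}(ds).$$
By induction, $\mathbb P^u(S_t\in\cdot\,,H_t=h_t,A_t=a_t)=u(h_t,a_t)\Lambda_{h_t}$. Therefore
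$$J(u)=\sum_{t,h_t,a_t}u(h_t,a_t)f(h_t,a_t),\tag{14}$$
where $f(h_t,a_t)\in[0,\infty]^{K+1}$ does not depend on $u$. Each term is non-negative and lower semi-continuous in $u$, so $J$ is lower semi-continuous.

Let $z^k\to z$ with $z^k\in\mathcal Z$. By Carathéodory's theorem, $z^k\ge\sum_{i=1}^{K+2}w_i^kJ(\gamma_i^k)$ for probability vectors $w^k$ and pure profiles $\gamma_i^k$. Pass to a subsequence on which the weights and profiles converge. Dropping the terms whose weights tend to zero gives
$$z\ge\sum_{i:\,w_i>0}w_iJ(\gamma_i).$$
These cost vectors are finite, so $z\in\mathcal Z$. Thus $\mathcal Z$ is closed.

Given $u$, draw an action independently for each agent and each of its histories, according to $u$. The resulting random pure profile $\Gamma$ has $\mathbb E\,\Gamma(h_t,a_t)=u(h_t,a_t)$. By (14), $J(u)=\mathbb E\,J(\Gamma)$. If this is finite, then $J(\Gamma)\in\mathcal Z$ almost surely, and so $J(u)\in\mathcal Z$. Averaging once more shows that every finite $J(\pi)$ lies in $\mathcal Z$.

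Write an extreme point as $\sum_iw_iJ(\gamma_i)+v$ with $v\ge0$. It is the midpoint of the points obtained by replacing $v$ with $0$ and with $2v$, so $v=0$. Extremality then makes it equal to some $J(\gamma_i)$.

Finally, $\mathcal Z\subseteq\mathbb R_+^{K+1}$ contains no line, and its recession directions are non-negative. The remaining claim follows from Fact 3 below. ∎

## Appendix B: Helpful Facts and Results

1. A point in the convex hull of a subset of $\mathbb R^m$ is a convex combination of at most $m+1$ points of that subset [16, Theorem 17.1].
2. A point outside a non-empty closed convex subset of $\mathbb R^m$ is strongly separated from it by a hyperplane [16, Corollary 11.4.2]. Consequently, such a set contains the mean of every integrable random vector with values in it.
3. A non-empty closed convex subset of $\mathbb R^m$ containing no line is the sum of its recession cone and the convex hull of its extreme points [16, Theorem 18.5].
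4. A non-empty compact convex subset of a Hausdorff locally convex space has an extreme point (Krein–Milman).
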